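\documentclass[letterpaper,12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathcal C}
\newcommand{\N}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Detecting and Locating Hybridization Under the Coalescent]{Semialgebraic Conditions for Detecting and Locating Hybridization Among Three Taxa Under the Coalescent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Site patterns from three taxa can sometimes reveal a hybridization and the taxon that descends from it. The exact conditions were recently found for networks with one triangle and no coalescence. We find them for the network multispecies coalescent and for networks of any level. We assume Jukes--Cantor substitution, one sequence from each of three taxa, no molecular clock, and arbitrary piecewise constant population sizes. For every proper subset $U$ of the taxa, we describe by explicit inequalities the closure of the set of site-pattern distributions of all networks in which only taxa in $U$ have hybrid ancestry. The inequalities decide exactly when a triangle can be distinguished from incomplete lineage sorting, when it can be distinguished from the other two triangles, and when no network that gives a taxon purely tree-like ancestry can approximate the distribution. The last question is settled by one quadratic inequality. Each of these signals is lost a finite time after the hybridization. In contrast, a covariance between two completely linked sites gives a sufficient condition for hybrid ancestry that is valid for all networks, and whose sign does not change as the pendant edges grow.
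\end{abstract}

\maketitle

\section{Introduction}

Hybridization among closely related species produces short cycles in a phylogenetic network, and the shortest of these, the triangle, has been the hardest to identify. Under the usual substitution models without coalescence, a level-1 network is determined by its site-pattern distribution only up to the position of the hybrid node in each triangle \citep{GL18,Gross21,Brits26,Cas26}. \citet{Currie26} explained what remains of this information under the Jukes--Cantor model. They described the three 3-leaf triangle models by inequalities, and showed that the hybrid can be located if and only if the hybridization is more recent than an explicit cutoff.

Two assumptions limit that result. First, it ignores incomplete lineage sorting, which is strongest among the same close relatives that form triangles. \citet{Currie26} single out, as especially important for applications, the question of when a triangle can be inferred under a model with both coalescence and substitution. Second, the hybrid is located only relative to two other triangles. A taxon identified in this way might have no hybrid ancestry in some more complicated network that fits the data equally well.

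Earlier work does not settle either issue. Without coalescence, a cubic inequality separates the 3-leaf tree from networks with a nontrivial 3-blob \citep{Eng25,Brits26}, but lineage sorting on a tree also makes this inequality strict. With coalescence, triangles can sometimes be identified from gene tree topologies on larger sets of taxa \citep{ABGR24,Cummings26}. The identifiability theorem of \citet{ABR22} uses sequence data, but assumes an ultrametric level-1 network and does not recover triangles. The three-sequence test of \citet{HH19a} relies on equal rates, and rate differences among lineages are a known source of false positives \citep{KMM24}.

In this work we remove both assumptions for three taxa. Call a taxon \emph{admixed} if it descends from a reticulation. For each proper subset $U$ of the taxa, we consider all networks in which only taxa in $U$ are admixed, with any number of reticulations and with arbitrary piecewise constant population sizes and mutation rates. Theorem~\ref{thm:main} describes the closure of the resulting set of Jukes--Cantor distributions. For $U=\emptyset$ this is the species tree model, and for $|U|=1$ it turns out to be the coalescent triangle model. For $|U|=2$ the answer is especially short. In Fourier coordinates, the hypothesis that taxon~1 is unadmixed can be rejected, against all networks, exactly when
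\[
q_{\mathtt{CGT}}<q_{\mathtt{CAC}}\,q_{\mathtt{CCA}}.
\]

\begin{example}\label{ex:intro}
We return to Example 1.1 of \citet{Currie26}. Taxon~1 is an even mixture of the ancestors of taxa 2 and 3, which were at distance $\ell$ when they hybridized. The reticulation edges have negligible length, each pendant edge has length $s$, and there is no lineage sorting. This history can be distinguished from a class of alternatives if and only if $s$ is below a cutoff. As $\ell\to0$, the cutoffs are asymptotic to the following values.
\begin{center}
\begin{tabular}{ll}
Alternatives & Cutoff\\ \hline
The other two triangles, no coalescence \citep{Currie26} & $\ell/(1+\sqrt5)$\\
Species trees, with coalescence & $\ell/6$\\
The other two triangles, with coalescence & $\ell^{3/2}/\sqrt{48}$\\
All networks in which taxon 1 is unadmixed & $\ell^2/3$
\end{tabular}
\end{center}
The last three rows are derived in Section~\ref{sec:ident}. Under the coalescent, the existence of the triangle has a cutoff of its own. The window in which its hybrid can be located is shorter, by a power of $\ell$, than the model without coalescence suggests.
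\end{example}

These limits come from treating sites separately. Theorem~\ref{thm:linked} shows that a negative covariance between two linked sites proves that a taxon is admixed, and that the sign of this covariance does not depend on the pendant edge lengths. This test is related in spirit to the $f_3$ test \citep{Patterson12} and to tests based on admixture linkage disequilibrium \citep{Loh13}, both of which use population samples. Other methods infer the direction of introgression within specified coalescent models \citep{HH19b,Thaw23}.

In \textit{Materials and Methods} we define the models and their coordinates. In \textit{Results} we state the semialgebraic descriptions, draw their consequences for identifiability, and treat linked sites. The two theorems are proved in the appendices.

\section{Materials and Methods}

\subsection{Network Coalescent Models}

We use the network multispecies coalescent \citep{Kingman82,MK09}. A \emph{history} consists of a finite rooted binary phylogenetic network together with numerical parameters. We allow parallel edges and vertices with one parent and one child, and we attach an edge of infinite length above the root. Every other edge $e$ has a length $t_e\in(0,\infty)$, in expected substitutions per site. Every edge has a coalescence rate $r_e\in(0,\infty)$ per unit length. Each reticulation has an inheritance probability in $(0,1)$. No clock is imposed. Since edges may be subdivided, population sizes and mutation rates may change any finite number of times along a branch, including above the root.

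One lineage is traced upward from each leaf. At a reticulation the lineages choose parents independently. Each pair of lineages in an edge $e$ merges at rate $r_e$. We also count as a history the case in which every $r_e$ is infinite. Lineages then merge as soon as they meet, which gives the model \emph{without coalescence} of \citet{Currie26}. We use one standard property throughout: the genealogy of a subset of the lineages has the same law whether or not the others are sampled.

Unless stated otherwise, there are three taxa, $\{i,j,k\}=\{1,2,3\}$, and a site evolves on the gene tree under the Jukes--Cantor model. We write $\N_i$ for the semi-directed 3-leaf triangle network with leaf $i$ below the reticulation.

\subsection{The Fourier Coordinates}

The unrooted gene tree has three legs, of random lengths $L_1,L_2,L_3$. Put $A_i=e^{-4L_i/3}$. The site-pattern distribution is an invertible affine function of the vector $\mathbf q$ with entries
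\[
q_{ij}=\E[A_iA_j],\qquad w=\E[A_1A_2A_3].
\]
In the notation of \citet{Currie26}, $(q_{23},q_{13},q_{12},w)=(q_{\mathtt{ACC}},q_{\mathtt{CAC}},q_{\mathtt{CCA}},q_{\mathtt{CGT}})$.

We use the classical description of Jukes--Cantor substitution in which marks fall on the gene tree at rate $4/3$, and the base is redrawn uniformly at each mark. Put two taxa in the same block if the path between them has no mark. Then $w$ is the probability of a single block, and
\[
p_{ij}=q_{ij}-w,\qquad p_0=1-q_{12}-q_{13}-q_{23}+2w
\]
are the probabilities of the partitions $ij|k$ and $1|2|3$. Let $\Delta$ be the set of vectors $\mathbf q$ for which all five probabilities are positive. Every history gives a point of $\Delta$. We also write $d_{ij}=1-q_{ij}$, which is $4/3$ times the probability that $i$ and $j$ differ at the site. The numbers $d_{12},d_{13},d_{23},p_0$ are affine coordinates for $\mathbf q$, and
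\begin{equation}\label{eq:tri}
d_{ij}+d_{ik}-d_{jk}=p_0+2p_{jk}.
\end{equation}

For $U\subseteq\{1,2,3\}$, let $\C_U$ be the closure in $\Delta$ of the set of distributions of histories whose admixed taxa all lie in $U$. The closure is the relevant set for inference. If $\mathbf q\in\C_U$, then by continuity no test of this hypothesis from finitely many independent sites has power at $\mathbf q$ greater than its level. If $\mathbf q\notin\C_U$, then enough sites will reject the hypothesis. We accordingly call $\mathbf q$ \emph{distinguishable} from a class of histories when it lies outside the closure of their distributions.

\subsection{Pendant Edges}\label{sec:pendant}

For a vector $\mathbf q$ with positive entries, define
\[
\alpha_i=\frac{q_{ij}q_{ik}}{w},\qquad \kappa=\frac{w^2}{q_{12}q_{13}q_{23}}.
\]
These are again coordinates, with
\begin{equation}\label{eq:inverse}
q_{ij}=\kappa\alpha_i\alpha_j,\qquad w=\kappa^2\alpha_1\alpha_2\alpha_3,\qquad p_{jk}=q_{jk}(1-\kappa\alpha_i).
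\end{equation}
Lengthening the pendant edge of $i$ by $s$ multiplies $q_{ij}$, $q_{ik}$ and $w$ by $e^{-4s/3}$. It therefore multiplies $\alpha_i$ by $e^{-4s/3}$ and fixes $\kappa,\alpha_j,\alpha_k$. Each $\C_U$ is closed under this operation.

\section{Results}

\subsection{A Semialgebraic Description of the Coalescent Models}

\begin{theorem}\label{thm:main}
Every history on three taxa satisfies
\begin{equation}\label{eq:cubic}
w^2\le q_{12}q_{13}q_{23}.
\end{equation}
Let $\mathbf q\in\Delta$ satisfy \eqref{eq:cubic}. Label the taxa so that $d_{12}\le d_{13}\le d_{23}$, and put $c=d_{12}+d_{13}-d_{23}$. Then
\begin{align}
\mathbf q\in\C_\emptyset&\iff p_0\ge d_{13}\,(d_{23}-d_{13}+d_{12}d_{13}),\label{eq:tree}\\
\mathbf q\in\C_{\{1\}}&\iff p_0\ge c\,d_{23}^2,\label{eq:middle}\\
\mathbf q\in\C_{\{2\}}\iff\mathbf q\in\C_{\{3\}}&\iff c\,p_0\ge d_{12}^2d_{13}^2,\label{eq:outer}\\
\mathbf q\in\C_{\{j,k\}}&\iff w\ge q_{ij}q_{ik}.\label{eq:pure}
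\end{align}
Moreover:
\begin{enumerate}
\item[(a)] $\C_{\{i\}}$ is the closure of the distributions of histories whose network is a subdivision of a rooting of $\N_i$.
\item[(b)] If $w>q_{ij}q_{ik}$, then $\mathbf q$ is exactly the distribution of a history without coalescence that has at most two reticulations and in which $i$ is unadmixed.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Without coalescence, inequality \eqref{eq:cubic} is due to \citet{Eng25} for networks of low level and to \citet{Brits26} for all levels.

Part (a) makes \eqref{eq:middle} and \eqref{eq:outer} the coalescent counterpart of the main theorem of \citet{Currie26}. Parts (a) and (b) also say that complexity saturates. If only one taxon is admixed, its site patterns can be matched arbitrarily well with one reticulation. If some taxon is unadmixed, as an outgroup is usually assumed to be, then two reticulations reproduce the effect of any network and any amount of lineage sorting. (For such a history the inequality in \eqref{eq:pure} is strict, by Lemma~\ref{lem:coupling}.)

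\begin{remark}
The inequality of \citet{Currie26} that is specific to $\N_1$ can be written as $w>q_{23}(q_{12}+q_{13}-w)$. It says that two events are positively correlated: that 2 and 3 share a block, and that 1 is not alone in its block. Coalescence can reverse this correlation. The limiting species tree $B(d,d)$ of Appendix~\ref{app:main} has $q_{ij}=q=1-d$ and $w=q^2(3-q)/2$, so that
\[
w-q(2q-w)=-q^2(1-q)^2/2<0.
\]
Thus a species tree can give a distribution outside all three triangle models without coalescence.
\end{remark}

\subsection{Implications for Identifiability}\label{sec:ident}

\begin{corollary}[Detecting and locating a triangle]\label{cor:triangle}
Let $\mathbf q$ come from a history in which only taxon $i$ is admixed, and label the taxa as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] $\mathbf q$ is distinguishable from all species trees if and only if the inequality in \eqref{eq:tree} fails.
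\item[(b)] $\mathbf q$ is distinguishable from both triangles with a different hybrid if and only if $i=1$ and $c\,p_0<d_{12}^2d_{13}^2$. In particular, a hybrid that belongs to a most distant pair can never be located.
\item[(c)] Lengthen the pendant edge of $i$ by $s$. For each proper subset $U$ there is a finite $s_U\ge0$ such that the new distribution lies in $\C_U$ if and only if $s\ge s_U$.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (a) and (b) follow from Theorem~\ref{thm:main}, since $\mathbf q\in\C_{\{i\}}$. For (c), the set of $s$ in question is closed, and it is closed upward by Section~\ref{sec:pendant}. As $\C_\emptyset\subseteq\C_U$, it suffices to show that the distribution eventually lies in $\C_\emptyset$. By \eqref{eq:Gamma} below, the inequality in \eqref{eq:tree} holds whenever $2\alpha_{\max}+\alpha_{\min}\le2$. Lemma~\ref{lem:coupling} gives $\alpha_j,\alpha_k<1$, and $\alpha_i\to0$ as $s\to\infty$.
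\end{proof}

The next corollary makes no assumption about the history that produced the data.

\begin{corollary}[Certifying hybrid ancestry]\label{cor:certify}
The distribution of any history on three taxa is distinguishable from all histories in which $i$ is unadmixed if and only if $\alpha_i>1$. In that case, the signal is lost exactly when the pendant edge of $i$ is lengthened by $\frac34\log\alpha_i$.
\end{corollary}

\begin{proof}
Combine \eqref{eq:cubic}, \eqref{eq:pure} and Section~\ref{sec:pendant}.
\end{proof}

We can now derive the table in Example~\ref{ex:intro}. Put $a=e^{-4s/3}$ and $b=e^{-4\ell/3}$. Then
\[
q_{23}=a^2b,\qquad q_{12}=q_{13}=a^2(1+b)/2,\qquad w=a^3b,
\]
so $c=1-a^2$ and $p_0=(1-a)(1+a-2a^2b)$. Write $\sigma=4s/3$ and $\lambda=4\ell/3$. To leading order,
\[
p_0=\sigma(3\sigma+2\lambda),\qquad c=2\sigma,\qquad d_{12}=d_{13}=2\sigma+\lambda/2,\qquad d_{23}=2\sigma+\lambda.
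\]
Equality in \eqref{eq:tree} becomes $3\sigma^2+\sigma\lambda=\lambda^2/4$, so $s\sim\ell/6$. Equality in \eqref{eq:outer} becomes $4\sigma^2\lambda\sim\lambda^4/16$, so $s\sim\ell^{3/2}/\sqrt{48}$. Finally, $\alpha_1=a(1+b)^2/(4b)$ exceeds one exactly when $s<\frac32\log\cosh(2\ell/3)\sim\ell^2/3$.

\subsection{Two Linked Sites}\label{sec:linked}

Suppose now that two sites share a gene tree and evolve independently on it. Let $I$ indicate that taxa $i$ and $j$ differ at the first site, and let $J$ indicate that $i$ and $k$ differ at the second. Define
\[
K(i;j,k)=\Cov(I,J).
\]
In $\N_1$, let $t_4$ and $t_6$ be the lengths of the reticulation edges on the sides of taxa 2 and 3, and let $t_5$ be the length of the third side of the triangle. A binary network is \emph{normal} if every non-leaf vertex has a child that is not a reticulation, and the two parents of each reticulation are incomparable.

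\begin{theorem}\label{thm:linked}
In any history on any number of taxa, if $i$ is unadmixed then $K(i;j,k)\ge0$ for all $j,k$. This holds for every stationary time-reversible substitution process shared by all edges, and it allows independent random rate multipliers for sites and for loci.

Under the Jukes--Cantor model without such multipliers, the following also hold.
\begin{enumerate}
\item[(a)] Lengthening pendant edges does not change the sign of $K$.
\item[(b)] For $\N_1$ without coalescence, $K(1;2,3)<0$ if and only if $|t_4-t_6|<t_5$. The full two-site distribution is distinguishable from those of all histories with taxon 1 unadmixed if and only if $|t_4-t_6|\ne t_5$.
\item[(c)] For a clock-like normal network of any level without coalescence, a taxon $i$ is admixed if and only if $K(i;j,k)<0$ for some $j,k$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:linked}. The restrictions in (b) and (c) apply only to the true history. The alternatives that a negative covariance excludes are arbitrary. By continuity, $K$ also remains negative in a true history with sufficiently high coalescence rates.

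The exceptional case in (b) includes the clock-like ghost-lineage scenario of \citet{Currie26}, in which $t_6=t_4+t_5$. The proof shows that there, without coalescence, even the unrooted gene trees with their branch lengths cannot locate the hybrid.

\begin{example}
\citet{Currie26} examine a triangle for three \emph{Melinaea} butterflies, inferred by \citet{vdH25}, and find that its hybrid cannot be located from single sites. Their branch lengths give $|t_4-t_6|=0.00119$ and $t_5=0.00303$. In their model without coalescence, two linked sites therefore certify the hybrid against every alternative network. The covariance is only about $-1.5\times10^{-6}$, so this is a statement about identifiability and not about a particular data set.
\end{example}

\section{Discussion}

For three Jukes--Cantor sequences with no clock and unrestricted population sizes, Theorem~\ref{thm:main} settles when a triangle can be inferred under a model with both coalescence and substitution. It separates three conclusions that might be drawn from the data: that a hybridization occurred, that a given taxon is the hybrid if only one is, and that a given taxon is a hybrid in any case. Each has its own inequality and its own cutoff. In Example~\ref{ex:intro} the last two cutoffs are very short for close relatives. Theorem~\ref{thm:linked} shows that linked sites retain information about direction that single sites lose.

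The results have limits. Theorem~\ref{thm:main} describes closures, and exact attainment is proved only in part (b). If one imposes a clock, fixes one population size per branch, or samples more sequences, then our inequalities remain necessary but need not be sufficient. Theorem~\ref{thm:linked} assumes no recombination between the two sites.

We also have not described $\C_{\{1,2,3\}}$, which is larger than the union of the other seven models. To see this, let each taxon be an even mixture of two of three distantly related populations, with each pair of taxa sharing one. With short pendant edges, $q_{ij}\approx1/4$ and $w\approx0$, so all three taxa are certified as hybrids. Corollary~\ref{cor:certify} applies to such distributions, but we do not know whether a bounded number of reticulations produces all of them.

\begin{thebibliography}{99}

\bibitem[Allman et~al.(2022)]{ABR22}
Allman, E.~S., H.~Ba\~nos, and J.~A. Rhodes. 2022. Identifiability of species network topologies from genomic sequences using the logDet distance. J. Math. Biol. 84:35.

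\bibitem[Allman et~al.(2024)]{ABGR24}
Allman, E.~S., H.~Ba\~nos, M.~Garrote-L\'opez, and J.~A. Rhodes. 2024. Identifiability of level-1 species networks from gene tree quartets. Bull. Math. Biol. 86:110.

\bibitem[Brits et~al.(2026)]{Brits26}
Brits, J., N.~Holtgrefe, L.~van Iersel, and S.~Martin. 2026. On tree-network distinguishability and full identifiability of phylogenetic networks. arXiv:2607.12919.

\bibitem[Casanellas et~al.(2026)]{Cas26}
Casanellas, M., J.~Fern\'andez-S\'anchez, E.~Gross, B.~Hollering, and S.~Sullivant. 2026. Phylogenetic networks evolving under equivariant models. arXiv:2612.22781.

\bibitem[Cummings et~al.(2026)]{Cummings26}
Cummings, J., M.~Curiel, B.~Currie, B.~Kagy, U.~Ranasinghe, and J.~A. Rhodes. 2026. Identifiability of phylogenetic networks and quintet concordance factors. arXiv:2608.03544.

\bibitem[Currie et~al.(2026)]{Currie26}
Currie, B., A.~K. Englander, J.~A. Esparza-Lozano, E.~Gross, M.~Hill, C.~Long, D.~Olds, K.~O'Connor, U.~Ranasinghe, and C.~Sum. 2026. Semialgebraic conditions for identifying triangles in phylogenetic networks. arXiv:2606.26673.

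\bibitem[Englander et~al.(2025)]{Eng25}
Englander, A.~K., M.~Frohn, E.~Gross, N.~Holtgrefe, L.~van Iersel, M.~Jones, and S.~Sullivant. 2025. Identifiability of phylogenetic level-2 networks under the Jukes--Cantor model. bioRxiv.

\bibitem[Gross and Long(2018)]{GL18}
Gross, E. and C.~Long. 2018. Distinguishing phylogenetic networks. SIAM J. Appl. Algebra Geom. 2:72--93.

\bibitem[Gross et~al.(2021)]{Gross21}
Gross, E., L.~van Iersel, R.~Janssen, M.~Jones, C.~Long, and Y.~Murakami. 2021. Distinguishing level-1 phylogenetic networks on the basis of data generated by Markov processes. J. Math. Biol. 83.

\bibitem[Hahn and Hibbins(2019)]{HH19a}
Hahn, M.~W. and M.~S. Hibbins. 2019. A three-sample test for introgression. Mol. Biol. Evol. 36:2878--2882.

\bibitem[Hibbins and Hahn(2019)]{HH19b}
Hibbins, M.~S. and M.~W. Hahn. 2019. The timing and direction of introgression under the multispecies network coalescent. Genetics 211:1059--1073.

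\bibitem[Kingman(1982)]{Kingman82}
Kingman, J.~F.~C. 1982. The coalescent. Stochastic Process. Appl. 13:235--248.

\bibitem[Koppetsch et~al.(2024)]{KMM24}
Koppetsch, T., M.~Malinsky, and M.~Matschiner. 2024. Towards reliable detection of introgression in the presence of among-species rate variation. Syst. Biol. syae028.

\bibitem[Liggett(1985)]{Liggett85}
Liggett, T.~M. 1985. Interacting Particle Systems. Springer.

\bibitem[Loh et~al.(2013)]{Loh13}
Loh, P.-R., et~al. 2013. Inferring admixture histories of human populations using linkage disequilibrium. Genetics 193:1233--1254.

\bibitem[Meng and Kubatko(2009)]{MK09}
Meng, C. and L.~S. Kubatko. 2009. Detecting hybrid speciation in the presence of incomplete lineage sorting using gene tree incongruence: a model. Theor. Popul. Biol. 75:35--45.

\bibitem[Patterson et~al.(2012)]{Patterson12}
Patterson, N., et~al. 2012. Ancient admixture in human history. Genetics 192:1065--1093.

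\bibitem[Thawornwattana et~al.(2023)]{Thaw23}
Thawornwattana, Y., J.~Huang, T.~Flouri, J.~Mallet, and Z.~Yang. 2023. Inferring the direction of introgression using genomic sequence data. Mol. Biol. Evol. 40:msad178.

\bibitem[van~der Heijden et~al.(2025)]{vdH25}
van~der Heijden, E.~S.~M., et~al. 2025. Genomics of neotropical biodiversity indicators: two butterfly radiations with rampant chromosomal rearrangements and hybridization. Proc. Natl. Acad. Sci. U.S.A. 122:e2410939122.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Stepwise Histories}

A \emph{mutation edge} has finite length and no coalescence. A \emph{bottleneck} with parameter $u\in[0,1]$ has length zero and runs the coalescent for time $-\log u$. Two lineages pass through it without merging with probability $u$, and three with probability $u^3$. A \emph{stepwise history} has only edges of these two kinds, and its root edge is a bottleneck with $u=0$.

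Every stepwise history is a limit of histories on the same network. A mutation edge is the limit $r_e\to0$, and a bottleneck is the limit $t_e\to0$ with $r_et_e\to-\log u$. In constructions we may also use, as further limits, mutation edges of length zero or infinity and inheritance probabilities $0$ or $1$.

Conversely, every history is a limit of stepwise histories on subdivisions of its network. Truncate the root edge far above the root and cut all edges into short pieces. Replace each piece by a bottleneck of the same coalescent time, followed by a mutation edge of the same length. Outside an event of small probability, this leaves the genealogy unchanged and moves each merger by at most the length of one piece. Hence $\mathbf q$ converges.

In a stepwise history, associate a vector $\mathbf q$ to every placement of three unmerged lineages. When all three are at the root edge, its four entries equal $1$. For any other placement, advance the lineages that come first in a fixed ordering of the network from the leaves to the root. The vector before this step is obtained from the vector, or vectors, after it by the following operations.
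\begin{enumerate}
\item[(S1)] Lineage $i$ crosses a mutation edge. Then $\alpha_i$ is multiplied by a number in $(0,1]$, and $\kappa,\alpha_j,\alpha_k$ are fixed.
\item[(S2)] Lineage $i$ chooses a parent. The result is a convex combination of two vectors with the same $q_{jk}$.
\item[(S3)] Exactly two lineages $j,k$ cross a bottleneck. Then $d_{ij}=d_{ik}$ is unchanged, and $d_{jk}$ and $p_0$ are multiplied by $u$.
\item[(S4)] All three lineages cross a bottleneck. Then the three distances are equal and are multiplied by $u$, and $p_0$ is multiplied by $u^3$.
\end{enumerate}
The equalities in (S3) and (S4) hold because lineages at the same place are exchangeable. The unchanged entries in (S2) and (S3) are unchanged because the law of a pair does not depend on the third lineage. Since the lengths are finite, $w>0$ for every placement.

\subsection{Proof of the ``Only If'' Directions}

Each inequality below defines a closed subset of $\Delta$, so it suffices to prove it for histories.

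\begin{lemma}\label{lem:cubic}
Every history satisfies \eqref{eq:cubic}.
\end{lemma}

\begin{proof}
We may assume that the history is stepwise, and we check that each step preserves \eqref{eq:cubic}. Step (S1) fixes $\kappa$. When one of the $q_{jk}$ is fixed, the inequality $w\le\sqrt{q_{12}q_{13}q_{23}}$ defines a convex set, because the geometric mean of two variables is concave. This handles (S2). It also handles (S3), which fixes $q_{ij}$ and takes a convex combination with the point $q_{jk}=1$, $w=q_{ij}=q_{ik}$.

For (S4), write $q_{ij}=s^2$ and $d=1-s^2$. The cases $d=0$ and $u=0$ give equality. Otherwise \eqref{eq:cubic} reads
\[
\frac{p_0}{d^3}\le\frac{1+2s}{(1-s)(1+s)^3}.
\]
The step fixes the left side and does not decrease $s$. The logarithmic derivative of the right side is $6s^2/((1+2s)(1-s^2))\ge0$.
\end{proof}

Let $g(\mathbf q)$ be the right side of the inequality in \eqref{eq:tree}, computed after sorting the distances. Write $x\le y\le z$ for the sorted values of the $q_{ij}$, so that $\alpha_{\max}=yz/w$ and $\alpha_{\min}=xy/w$. Expanding gives
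\begin{equation}\label{eq:Gamma}
p_0-g=2(w-yz)-y(x-yz)=w\left(2-2\alpha_{\max}-\alpha_{\min}+\kappa\,\alpha_{\max}^2\alpha_{\min}\right).
\end{equation}
Suppose $p_0\ge g$. Since $w\le x$, the middle expression gives $(2-y)(x-yz)\ge0$, and then also $w\ge yz$. Thus
\begin{equation}\label{eq:consequence}
p_0\ge g\quad\Longrightarrow\quad x\ge yz\ \text{ and }\ \alpha_{\max}\le1.
\end{equation}

\begin{lemma}\label{lem:tree}
Every history without reticulations satisfies $p_0\ge g$.
\end{lemma}

\begin{proof}
Again we check the steps of a stepwise history. Equality holds at the root, and (S2) does not occur. For $\kappa\le1$, the function $2A+B-\kappa A^2B$ is nondecreasing in both variables on $[0,1]^2$. So (S1) preserves the inequality, by \eqref{eq:Gamma}, \eqref{eq:consequence} and Lemma~\ref{lem:cubic}.

In (S3), put $e=d_{ij}=d_{ik}$ and $d=d_{jk}$. Then $g$ equals $e^2d$ if $d\le e$, and $ed-e^2(1-e)$ if $d\ge e$. The second expression minus the first is $e(1-e)(d-e)$, so $g$ is always the larger of the two. Both lower bounds on $p_0$ survive multiplication of $p_0$ and $d$ by $u\le1$.

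In (S4) the inequality is $p_0\ge d^3$, and both sides are multiplied by $u^3$.
\end{proof}

To state the condition for one admixed taxon without sorting all three distances, fix $i$, put $d=d_{jk}$, and name $j,k$ so that $d_{ij}\le d_{ik}$. Define
\[
f_i(\mathbf q)=
\begin{cases}
d^2\,(d_{ij}+d_{ik}-d)&\text{if }d_{ik}\le d,\\[2pt]
\dfrac{d^2\,d_{ij}^2}{d_{ij}+d-d_{ik}}&\text{if }d_{ik}\ge d.
\end{cases}
\]
The two formulas agree when $d_{ik}=d$. By \eqref{eq:tri}, $f_i$ is continuous and positive wherever $p_0\ge0$ and $p_{12},p_{13},p_{23}>0$. The inequalities in \eqref{eq:middle} and \eqref{eq:outer} say exactly that $p_0\ge f_i$, for $i=1$ and for $i=2,3$ respectively.

\begin{lemma}\label{lem:one}
If $j$ and $k$ are unadmixed, then $p_0\ge f_i$.
\end{lemma}

\begin{proof}
The plan is to pass through a family of inequalities that are linear once $d_{jk}$ is fixed.

\medskip\noindent\textbf{Claim.} \emph{If $\mathbf q\in\Delta$ and $p_0\ge g$, then for every ordering $(i,j,k)$ of the taxa and every $u\ge d_{jk}$,}
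\begin{equation}\label{eq:linear}
p_0+u^2C\ge2u\,d_{ij}d_{jk},\qquad\text{where }C=d_{ij}+d_{jk}-d_{ik}.
\end{equation}

\noindent\textit{Proof of Claim.} Let $l\le m\le h$ be the sorted distances and put $t=h-m$, so that $g=m(t+lm)$. By \eqref{eq:tri}, $C>0$. If $gC\ge d_{ij}^2d_{jk}^2$, then \eqref{eq:linear} follows from the inequality of arithmetic and geometric means. There are three cases.

If $d_{ik}=h$, then $C=l-t$ and
\[
gC-l^2m^2=mt\,(l-lm-t).
\]
This is nonnegative, because $x\ge yz$ in \eqref{eq:consequence} says that $h\le l+m-lm$.

If $d_{ik}=m$, then $C=l+t$. We have $t+lm\ge lh$ and $mC\ge lh$, so $gC\ge l^2h^2$.

If $d_{ik}=l$, then $u\ge m$. The convex function $\phi(u)=g+u^2(h+m-l)-2uhm$ has
\[
\phi(m)=mt(1-m)\ge0,\qquad \phi'(m)=2m(m-l)\ge0.
\]
Hence $\phi(u)\ge0$, which proves the claim.

\medskip
Now suppose $j$ and $k$ are unadmixed. The edges ancestral to them form a tree. Lineage $i$ travels alone until it enters this tree, and it meets no reticulation afterward. Conditional on its route, the process is therefore that of a history without reticulations, and \eqref{eq:linear} holds by Lemma~\ref{lem:tree} and the claim. The value $d=d_{jk}$ is the same for every route. So we may average over routes, and $\mathbf q$ satisfies \eqref{eq:linear} for all $u\ge d$.

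Name $j,k$ so that $d_{ij}\le d_{ik}$. If $d_{ik}\le d$, take $u=d$. If $d_{ik}\ge d$, then $C\le d_{ij}$, and we may take $u=d\,d_{ij}/C$. In both cases \eqref{eq:linear} becomes $p_0\ge f_i$.
\end{proof}

The last lemma of this subsection uses the familiar coupling of coalescing walks with independent walks, as in the theory of the voter model \citep{Liggett85}.

\begin{lemma}\label{lem:coupling}
Suppose taxon 1 is unadmixed. The leg lengths can be constructed together with a random variable $L_1'$ and a $\sigma$-field $\F$ so that:
\begin{enumerate}
\item[(i)] $L_2$ and $L_3$ are $\F$-measurable;
\item[(ii)] given $\F$, the variables $L_1$ and $L_1'$ are independent and identically distributed;
\item[(iii)] $L_1+L_2$ and $L_1'+L_3$ are independent.
\end{enumerate}
Consequently
\begin{equation}\label{eq:variance}
\Cov(A_1A_2,A_1A_3)=\E\big[A_2A_3\Var(A_1\mid\F)\big]\ge0,
\end{equation}
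and $w>q_{12}q_{13}$.
\end{lemma}

\begin{proof}
Lineage 1 follows a fixed path, which we call the spine. Start independent walkers at leaves 2 and 3. Each makes its own choices at reticulations. Once on the spine, each joins lineage 1 at rate $r_e$. Let $D_2$ be the distance that walker 2 travels up to its joining point, plus the distance along the spine from that point to leaf 1. Define $D_3$ in the same way. Then $D_2$ and $D_3$ are independent.

Advance the walkers edge by edge from the leaves to the root, simultaneously when they share an edge. While they share an edge $e$ and neither has joined lineage 1, run an independent clock of rate $r_e$. If it rings, merge lineages 2 and 3 at that point and let the merged lineage follow walker 2. Otherwise let both lineages follow their own walkers. Every pair of current lineages in an edge $e$ then merges at rate $r_e$, so this constructs the gene tree of the history.

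Let $\F$ record the process up to the ring, or the whole process if there is no ring. If there is a ring, $L_2$ and $L_3$ are the distances traveled so far, and $L_1=D_2-L_2$. Put $L_1'=D_3-L_3$. Both walkers restart from the same point, so (ii) follows from the Markov property. If there is no ring, all three leg lengths are known and we put $L_1'=L_1$. In both cases $D_2=L_1+L_2$ and $D_3=L_1'+L_3$, which gives (iii).

Write $A_1'=e^{-4L_1'/3}$. By (i)--(iii),
\[
q_{12}q_{13}=\E[A_1A_2\,A_1'A_3]=\E\big[A_2A_3\,\E[A_1\mid\F]^2\big].
\]
Subtracting this from $\E[A_1^2A_2A_3]$ gives \eqref{eq:variance}. Since $0<A_1<1$, we conclude that $w>\E[A_1^2A_2A_3]\ge q_{12}q_{13}$.
\end{proof}

\subsection{Proof of the ``If'' Directions}

Fix $\mathbf q\in\Delta$ with $\kappa\le1$. If $\kappa=1$, then $\mathbf q$ is the distribution of the 3-leaf tree without coalescence whose edges have Fourier parameters $w/q_{jk}\in(0,1)$. This tree is a limit of histories on each $\N_i$, so all the required conclusions hold. From now on, assume $\kappa<1$.

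Our basic construction is a limiting species tree $B(d,u)$, defined for $0\le d\le u\le1$ with $u>0$. Its pendant edges have length zero. Two lineages $j,k$ cross a bottleneck with parameter $d/u$. Lineage $i$ then enters their population, which passes through a bottleneck with parameter $u$ and a mutation edge of infinite length. By (S3) and (S4),
\begin{equation}\label{eq:B}
d_{jk}=d,\qquad d_{ij}=d_{ik}=u,\qquad p_0=du^2.
\end{equation}

\begin{lemma}
If $p_0\ge g$, then $\mathbf q\in\C_\emptyset$.
\end{lemma}

\begin{proof}
Sort the taxa as in the theorem, so that $1\ge\alpha_1\ge\alpha_2\ge\alpha_3$ by \eqref{eq:consequence}. The function $2A+\alpha_3-\kappa A^2\alpha_3$ is at most $2$ at $A=\alpha_1$ and exceeds $2$ at $A=1$. Choose $A\in[\alpha_1,1)$ where it equals $2$.

Let $\mathbf q^*$ have the same $\kappa$ as $\mathbf q$, and have $\alpha$-coordinates $(A,A,\alpha_3)$. By \eqref{eq:inverse}, its distances are $d_{12}=d=1-\kappa A^2$ and $d_{13}=d_{23}=u=1-\kappa A\alpha_3$, with $0<d\le u<1$. By \eqref{eq:Gamma}, it has $p_0=g=du^2$. So $\mathbf q^*$ is the distribution of $B(d,u)$. Lengthening the pendant edges of taxa 1 and 2 turns it into $\mathbf q$.
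\end{proof}

For the other two constructions we formally shorten two pendant edges until an inequality becomes tight.

\begin{lemma}\label{lem:path}
For each $i$ there is a continuous path $\mathbf q(s)$, $0\le s\le1$, starting at $\mathbf q$, along which $\kappa$ and $\alpha_i$ are constant and $\alpha_j,\alpha_k$ strictly increase. It lies in $\Delta$ for $s<1$. At $s=1$ we have $p_0=0$, and the other four partition probabilities are positive.
\end{lemma}

\begin{proof}
By \eqref{eq:inverse}, $\alpha_j,\alpha_k<1/\kappa$. Move $(\alpha_j,\alpha_k)$ along the segment to $(1/\kappa,1/\kappa)$. Before the endpoint, \eqref{eq:inverse} shows that $w,p_{12},p_{13},p_{23}$ are positive. At the endpoint, $q_{ij}=q_{ik}=w$ and $q_{jk}=1/\kappa$, so $p_0=1-1/\kappa<0$. Stop at the first zero of $p_0$.
\end{proof}

Every point of this path can be turned back into $\mathbf q$ by lengthening the pendant edges of $j$ and $k$.

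\begin{lemma}
If $p_0\ge f_i$, then $\mathbf q$ is a limit of distributions of histories on subdivided rootings of $\N_i$.
\end{lemma}

\begin{proof}
Along the path of Lemma~\ref{lem:path}, $p_0-f_i$ is nonnegative at the start and negative at the end. It therefore vanishes at a point of $\Delta$, and it suffices to realize that point. So assume $p_0=f_i$. As before, put $d=d_{jk}$ and suppose $d_{ij}\le d_{ik}$.

In both cases below, the pendant edges have length zero. Lineages $j$ and $k$ cross bottlenecks whose parameters have product $d$, and then a mutation edge of infinite length. If lineage $i$ merges with $j$ on the pendant edge of $j$, the outcome is
\[
E_j:\quad(d_{ij},d_{ik},p_0)=(0,d,0).
\]
Similarly, $E_k$ is the outcome $(d,0,0)$.

Suppose first that $d_{ik}\ge d$. Put
\[
C=d_{ij}+d-d_{ik},\qquad \lambda=C/d,\qquad u=d\,d_{ij}/C.
\]
Then $0<\lambda\le1$ and $u\ge d$. Also $u^2=p_0/C\le1$, by $p_0=f_i$ and \eqref{eq:tri}. Use the two bottlenecks of $B(d,u)$. With probability $\lambda$, let lineage $i$ enter between them. Otherwise, let it enter the pendant edge of $j$ below a bottleneck with parameter zero. The result is $\lambda B(d,u)+(1-\lambda)E_j$. By \eqref{eq:B}, its coordinates are
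\[
\lambda u=d_{ij},\qquad \lambda u+(1-\lambda)d=d_{ik},\qquad \lambda du^2=f_i,
\]
as required. This network is $\N_i$, rooted on a reticulation edge.

Now suppose that $d_{ik}\le d$. The weights
\[
\lambda_j=1-\frac{d_{ij}}d,\qquad \lambda_k=1-\frac{d_{ik}}d,\qquad \lambda=\frac{d_{ij}+d_{ik}-d}d
\]
are nonnegative and sum to one, and $\lambda>0$. The mixture $\lambda_jE_j+\lambda_kE_k+\lambda B(d,d)$ has the required distances, and it has $p_0=\lambda d^3=f_i$.

One reticulation produces this mixture. Give the common ancestral population a single bottleneck with parameter $d$. Let lineage $i$ enter the pendant edge of $j$ with probability $\lambda_j+\lambda/2$, below a bottleneck in which it merges with $j$ with probability $\lambda_j/(\lambda_j+\lambda/2)$. Otherwise let it enter the pendant edge of $k$, with the analogous bottleneck. If it merges in neither place, the outcome is $B(d,d)$. This network is $\N_i$, rooted on the third side of the triangle.
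\end{proof}

Together with Lemma~\ref{lem:one}, this proves \eqref{eq:middle}, \eqref{eq:outer} and part (a) of the theorem. It remains to prove the ``if'' direction of \eqref{eq:pure} and part (b).

\begin{lemma}
If $w\ge q_{ij}q_{ik}$, then $\mathbf q\in\C_{\{j,k\}}$. If the inequality is strict, then $\mathbf q$ is the distribution of a history without coalescence that has two reticulations and in which $i$ is unadmixed.
\end{lemma}

\begin{proof}
Consider the following network. The root has children $P$ and $Q$, and $P$ has children $i$ and $P'$. The vertices $P'$ and $Q$ are the parents of two reticulations, one directly above $j$ and one directly above $k$. Lineages $j$ and $k$ choose $P'$ with probabilities $\delta_j$ and $\delta_k$. Give the path from $P$ to $Q$ through the root the Fourier parameter $1-\rho$, and give the pendant edges of $j,k$ the parameters $b_j,b_k$. For now, all other edges have length zero. When $b_j=b_k=1$, we get $p_0=0$ and
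\[
p_{ij}=\rho\,\delta_j(1-\delta_k),\qquad p_{ik}=\rho\,(1-\delta_j)\delta_k,\qquad p_{jk}=\rho\,(1-\delta_j)(1-\delta_k).
\]
We match the endpoint $\mathbf q(1)$ of Lemma~\ref{lem:path} by taking, in terms of its coordinates,
\begin{equation}\label{eq:solve}
\delta_j=\frac{p_{ij}}{p_{ij}+p_{jk}},\qquad \delta_k=\frac{p_{ik}}{p_{ik}+p_{jk}},\qquad \rho=\frac{(p_{ij}+p_{jk})(p_{ik}+p_{jk})}{p_{jk}}.
\end{equation}
Since $w+p_{12}+p_{13}+p_{23}=1$ at that point,
\[
1-\rho=\frac{w\,p_{jk}-p_{ij}p_{ik}}{p_{jk}}=\frac{w-q_{ij}q_{ik}}{p_{jk}}=\frac{w(1-\alpha_i)}{p_{jk}}.
\]
The value $\alpha_i\le1$ is constant along the path, so $0<\rho\le1$. Suitable $b_j,b_k\in(0,1)$ now give $\mathbf q$. This proves the first statement.

If $\alpha_i<1$, then $\rho<1$, and we need only make the remaining lengths positive. Fix $b_k$ and consider the map $(\delta_j,\delta_k,\rho,b_j)\mapsto\mathbf q$. It has a smooth left inverse. Indeed, after undoing the pendant edge of $k$ we have $p_0=(1-b_j)d_{ik}$, which determines $b_j$. After undoing the pendant edge of $j$ as well, \eqref{eq:solve} gives the other three parameters. The Jacobian of the map is therefore invertible. The distribution depends smoothly on the remaining edge lengths, so by the implicit function theorem they can be made positive while $\mathbf q$ stays fixed.
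\end{proof}

\section{Proof of Theorem~\ref{thm:linked}}\label{app:linked}

\subsection{Nonnegativity}

Restrict the history to the three taxa involved, and take $(i,j,k)=(1,2,3)$. For a reversible rate matrix $Q$ with stationary distribution $\pi$, two bases at distance $t$ differ with probability $\phi(t)=1-\sum_x\pi_x(e^{tQ})_{xx}$. The sum is a nonnegative combination of exponentials $e^{\lambda t}$ with $\lambda\le0$, so $\phi$ is nondecreasing. This remains true after averaging over a site rate.

The two sites are independent given the gene tree. By Chebyshev's association inequality, applied conditionally on the $\sigma$-field $\F$ of Lemma~\ref{lem:coupling},
\[
\E[IJ]=\E\big[\phi(L_1+L_2)\,\phi(L_1+L_3)\big]\ge\E\big[\phi(L_1+L_2)\,\phi(L_1'+L_3)\big]=\E[I]\,\E[J].
\]
If there is a locus rate, this argument applies conditionally on that rate. Both conditional means are nondecreasing in the rate, so their covariance is also nonnegative. Hence $K\ge0$.

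\subsection{Parts (a) and (b)}

Under the Jukes--Cantor model,
\[
K(1;2,3)=\tfrac9{16}\Cov(A_1A_2,A_1A_3).
\]
Lengthening a pendant edge multiplies one $A_i$ by a positive constant, which proves (a).

For $\N_1$, let $t_1,t_2,t_3$ be the pendant lengths and put $a_e=e^{-4t_e/3}$. The vector $(A_1,A_2,A_3)$ equals
\begin{equation}\label{eq:two}
(a_1a_4,\ a_2,\ a_3a_5)\qquad\text{or}\qquad(a_1a_6,\ a_2a_5,\ a_3),
\end{equation}
with probabilities $\delta$ and $1-\delta$. Therefore
\[
K(1;2,3)=\tfrac9{16}\,\delta(1-\delta)\,a_1^2a_2a_3\,(a_4-a_5a_6)(a_4a_5-a_6).
\]
This is negative exactly when $|t_4-t_6|<t_5$, and zero exactly when $|t_4-t_6|=t_5$.

Suppose $t_6=t_4+t_5$. The two trees in \eqref{eq:two} then have the same distance between taxa 1 and 3. They arise by attaching taxon 2 to two different points of a single path from 1 to 3. So a triangle with hybrid 2 has the same unrooted gene trees, with the same probabilities. The case $t_4=t_5+t_6$ is symmetric.

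Conversely, suppose the two-site distribution is a limit of those of histories in which taxon 1 is unadmixed. Passing to a subsequence, their laws of $(A_1,A_2,A_3)$ converge weakly to a law $\mu$ on $[0,1]^3$. The two-site distribution determines the mean and covariance matrix of
\[
V=(X,Y,Z,W)=(A_2A_3,\ A_1A_3,\ A_1A_2,\ A_1A_2A_3).
\]
Let $v,v'$ be the two values of $V$ given by \eqref{eq:two}. The covariance matrix has rank one, so under $\mu$ the vector $V$ lies almost surely on the line through $v$ and $v'$.

On this line $X$ is constant, so $XYZ-W^2$ restricts to a polynomial of degree at most two. It vanishes at $v$ and $v'$. It is not identically zero, since its value at the mean is
\[
\delta(1-\delta)\,a_1^2a_2^2a_3^2a_4a_5a_6(1-a_5)^2>0.
\]
As $XYZ=W^2$ always holds, $V\in\{v,v'\}$ almost surely. Thus $\mu$ is supported on the two points in \eqref{eq:two}.

These points have different values of $A_2$, so there is a continuous function $\psi$ with $A_1=\psi(A_2)$ almost surely under $\mu$. For each history in the sequence, $A_2$ is $\F$-measurable, and \eqref{eq:variance} gives
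\[
0\le\Cov(A_1A_2,A_1A_3)\le\E\big[A_2A_3\,(A_1-\psi(A_2))^2\big].
\]
The right side tends to zero. Hence $K(1;2,3)=0$, and $|t_4-t_6|=t_5$. This proves (b).

\subsection{Part (c)}

Only the forward direction remains. Let $i$ be admixed, and let $v$ be the first reticulation on the path upward from $i$. Let its parents be $v_1,v_2$, at heights $h_1,h_2$, chosen with probabilities $\delta,1-\delta$. Since the network is normal, there are paths from $v_1$ and $v_2$ down to leaves $j$ and $k$ that contain no reticulation. Lineage $j$ always passes through $v_1$, and lineage $k$ through $v_2$.

The vertices $v_1,v_2$ are incomparable. So $i,j,k$ are distinct, and lineages $j$ and $k$ merge at a height $T>\max(h_1,h_2)$. This height is independent of the choice at $v$, which is not an ancestor of $j$ or $k$.

Put $B_m=e^{-8h_m/3}$, $Z=e^{-8T/3}$ and $z=\E Z$. If lineage $i$ chooses $v_1$, then $(A_iA_j,A_iA_k)=(B_1,Z)$. If it chooses $v_2$, this pair equals $(Z,B_2)$. Therefore
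\begin{align*}
\tfrac{16}9K(i;j,k)&=\delta B_1z+(1-\delta)B_2z-\big(\delta B_1+(1-\delta)z\big)\big(\delta z+(1-\delta)B_2\big)\\
&=-\delta(1-\delta)(B_1-z)(B_2-z),
\end{align*}
which is negative because $z<\min(B_1,B_2)$. \qed

\end{document}
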